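# Sharp Limits on the Robustness of SEA BLUE to Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SEA BLUE algorithm of Awan, Edwards, Bartholomew and Sillers reconciles overlapping privatized contingency tables in two passes. It returns the best linear unbiased estimate (BLUE) when the noise is uncorrelated with constant variance inside each table, and simulations suggest that roughly constant variance is enough. We determine how far this is true in the worst case. Suppose that there are $k$ variables, that the noise is uncorrelated, and that the variances in each table are within a factor $1\pm\varepsilon$ of a constant, where $\varepsilon\le1/4$. We bound the largest ratio of the variance of SEA BLUE to that of the BLUE, over all such designs and all linear combinations of counts. The upper and lower bounds match up to constant factors in $\varepsilon$ and in the ratio. The ratio stays bounded as $k$ grows if and only if $\varepsilon=O((3/4)^{k/2})$, and for fixed $\varepsilon>0$ it equals $k!\,e^{O(k)}$. Factorial growth can also occur in the mean squared error of the cell estimates, even when every table is observed and every variance lies in $[1-\varepsilon,1+\varepsilon]$.

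## 1. Introduction

A differentially private release, such as the noisy measurement files of the 2020 U.S. Census, often contains noisy versions of many margins of one contingency table. These margins disagree, and reconciling them improves their accuracy. Awan et al. (2024) do this with SEA BLUE. Its *collection step* averages the available estimates of each count. Its *down pass* then adjusts each table to agree with the smaller tables already fitted.

Awan et al. prove that the output is the BLUE when the noise is uncorrelated and has equal variance within each table. Both steps are also defined for unequal variances, and each is then optimal for its own subproblem. In their simulations with four variables and variances between 1 and 3, the loss is a few percent. They note that egregious violations can be costly, and they ask whether the method can be made more robust.

One might hope for a theorem saying that nearly equal variances give nearly optimal estimates. We find the strongest such theorem, up to constants. Assume uncorrelated noise, $k$ variables, and variances within a factor $1\pm\varepsilon$ of a constant in each table, with $0<\varepsilon\le1/4$. The *inflation* of an estimator is the largest ratio of its variance to that of the BLUE, over all linear combinations of counts.

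1. The worst-case inflation of SEA BLUE lies between $\Psi_k(c\varepsilon)$ and $1+7\Psi_k(3\varepsilon)$, where $c>0$ is an absolute constant and
$$\Psi_k(t)=\max_{m\ge1}\,t^{2m}W_m^k,\qquad W_m=\frac{(m+1)^{m+1}}{(m+2)^m}.$$
2. It is therefore bounded exactly when $\varepsilon=O((3/4)^{k/2})$. For fixed $\varepsilon$ it is $k!\,e^{O(k)}$.
3. For fixed $\varepsilon$, the mean squared error (MSE) of the cell estimates can also grow factorially, with all tables observed and all variances in $[1-\varepsilon,1+\varepsilon]$.
4. If the down pass ignores the unequal variances, the inflation is at most $1+3\varepsilon^22^k$. The term $\varepsilon^22^k$ is attained up to a factor $O(\sqrt k)$.

If both steps ignore the unequal variances, a classical inequality bounds the inflation by $1/(1-\varepsilon^2)$. Thus, for fixed $\varepsilon$ and large $k$, each additional use of the correct variances makes the worst case worse. The lower bounds in items 1–3 are asymptotic, and they do not contradict the simulations. For small $k$ and $\varepsilon$, our upper bound gives SEA BLUE a useful guarantee. All proofs are in the appendix.

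### 1.1 Related Work

On a tree, two passes compute the BLUE (Hay et al., 2010; Honaker, 2015). Cumings-Menon (2024) and Ghazi et al. (2026) extend this to the Census geography by passing covariance matrices between nodes. SEA BLUE instead works on the lattice of margins and keeps one variance per count. Its collection step appears in McCartan et al. (2023). The decomposition into interactions that we use is standard; see Xiao et al. (2023) for its use in privacy.

Fitting margins first and adjusting larger tables to them is also the principle of repeated weighting (Houbiers et al., 2003). Knottnerus and van Duin (2006) give variance formulas for that method, and Daalmans (2018) discusses its practical difficulties. We know of no earlier bounds on the worst-case growth of the variance with $k$ for either method. Classical efficiency bounds (Watson, 1955; Marshall and Olkin, 1990) concern one least squares fit with incorrect weights. Here the weights are correct, and the loss comes from chaining many fits.

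The constant $W_m$ is known in another setting. It is $m+2$ times the squared injective norm of the W state on $m+2$ qubits (Wei and Goldbart, 2003), and that norm is multiplicative for nonnegative tensors (Zhu et al., 2010). These facts give the special case of inequality (4) below with binary variables, first powers only, and no projections. Our induction on the variables is of the kind used for disjoint partitions by Kane and Tao (2017) and Ivanisvili (2017).

## 2. Background and Notation

This section rewrites tables as functions and recalls the algorithm.

### 2.1 Contingency Table Notation

Let $\mathcal A$ be a set of $k$ variables, each with finitely many levels. For $S\subseteq\mathcal A$, let $V^S$ index the cells of the marginal table $Y^S$. Let $L^2$ be the space of real functions on $V^{\mathcal A}$, with the inner product of the uniform probability measure. Let $L^2_S$ be the subspace of functions of the variables in $S$. The orthogonal projection $E_S$ onto $L^2_S$ averages out the other variables.

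Let $H_T\subseteq L^2_T$ consist of the functions $x$ with $E_Rx=0$ for all $R\subsetneq T$, and let $P_T$ be the orthogonal projection onto $H_T$. Then $L^2_S=\bigoplus_{T\subseteq S}H_T$ is an orthogonal decomposition.

Binary variables take the values $\pm1$. For these, $H_T$ is spanned by $\chi_T(v)=\prod_{i\in T}v_i$, and we write $x[T]=\langle x,\chi_T\rangle$.

We represent $Y^S$ by the function $y_S=|V^S|\,Y^S$, so that self-consistency reads $y_T=E_Ty_S$. For each $S$ in the nonempty set $\mathcal O$ of observed tables, the noisy table $\widetilde Y^S$ becomes
$$z_S=|V^S|\,\widetilde Y^S=y_S+\xi_S .$$
Put $s_S(v)=|V^S|\operatorname{Var}(\widetilde Y^S_v)$. For uncorrelated noise, $\operatorname{Var}\langle\varphi,\xi_S\rangle=\langle\varphi,s_S\varphi\rangle$ for $\varphi\in L^2_S$.

Let $\mathcal D$ be the family of all subsets of observed tables, and let $\mathcal H=\bigoplus_{T\in\mathcal D}H_T$. Each self-consistent family of tables on $\mathcal D$ has the form $(E_Tx)_{T\in\mathcal D}$ for a unique $x\in\mathcal H$. We write $y\in\mathcal H$ for the true family. The linear combinations of its counts are the quantities $\langle\varphi,y\rangle$ with $\varphi\in\mathcal H$. Sums over $S$ always run over observed tables.

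### 2.2 The SEA BLUE Algorithm

The collection step (Awan et al., 2024, Definition 8) takes an inverse-variance weighted average in each cell:
$$\acute y_T=\frac1{f_T}\sum_{S\supseteq T}\frac{E_Tz_S}{E_Ts_S},\qquad f_T=\sum_{S\supseteq T}\frac1{E_Ts_S}.$$
The down pass (their Definition 14 and Algorithm 2) visits $T\in\mathcal D$ in order of size. It chooses $\hat y_T$ to minimize $\langle x-\acute y_T,f_T(x-\acute y_T)\rangle$ over $x\in L^2_T$, subject to $E_Rx=\hat y_R$ for all $R\subsetneq T$.

The feasible set is a translate of $H_T$, so the minimizer satisfies $P_T[f_T(\acute y_T-\hat y_T)]=0$. The output $\hat y\in\mathcal H$ therefore solves
$$\sum_{S\supseteq T}P_T\left[\frac{E_Tz_S-E_T\hat y}{E_Ts_S}\right]=0\qquad\text{for all }T\in\mathcal D.\tag{1}$$

## 3. Problem Setup and a Baseline

A *design* consists of the variables, the set $\mathcal O$, and the noise variances. We keep the first two assumptions of Awan et al. and relax the third.

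- **(A1)** The noise has mean zero and known, finite, positive variances.
- **(A2)** The noise variables are uncorrelated.
- **(A3$_\varepsilon$)** For each $S\in\mathcal O$ there is $c_S>0$ with $(1-\varepsilon)c_S\le s_S(v)\le(1+\varepsilon)c_S$ for all $v$.

Their assumption (A3) is the case $\varepsilon=0$. Variances may differ arbitrarily between tables.

**Definition 1 (Inflation).** Let $y^\circ$ be the BLUE of $y$. The inflation of a linear unbiased estimator $x$ is
$$\sup_{0\ne\varphi\in\mathcal H}\frac{\operatorname{Var}\langle\varphi,x\rangle}{\operatorname{Var}\langle\varphi,y^\circ\rangle}.$$
Let $\Gamma_k(\varepsilon)$ be the supremum of the inflation of SEA BLUE over all designs on $k$ variables, with any numbers of levels, that satisfy (A1), (A2) and (A3$_\varepsilon$).

As a baseline, define the *flat estimator* by running SEA BLUE with each $s_S$ replaced by $c_S$. Its guarantee is an instance of the matrix Kantorovich inequality (Marshall and Olkin, 1990).

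**Proposition 2.** Under (A1), (A2) and (A3$_\varepsilon$) with $\varepsilon<1$, the flat estimator has inflation at most $1/(1-\varepsilon^2)$.

**Example 3 (Toy Example).** We adapt Example 13 of Awan et al. Let $A$ and $B$ be binary and let $\mathcal O=\{\{A\},\{A,B\}\}$. Give the two counts for $A$ the variances $1-\varepsilon$ and $1+\varepsilon$. Give the cells in the corresponding rows of the two-way table the variances $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$.

Each table total has variance 2, so every unbiased linear combination of the two totals has variance at least 1. The BLUE combines the tables row by row and has variance $1-\varepsilon^2$. Hence no linear unbiased method that estimates the grand total from the table totals has a better worst-case guarantee than Proposition 2.

## 4. Worst-Case Variance of SEA BLUE

We state the main result first. Sections 4.1 and 4.2 describe its two halves, and Section 4.3 treats the cell estimates. The first values of $W_m$ are $W_0=1$, $W_1=4/3$ and $W_2=27/16$, and $W_m\sim m/e$ as $m\to\infty$.

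**Theorem 4 (Worst-Case Inflation).** There is an absolute constant $c>0$ such that, for all $k\ge3$ and $0<\varepsilon\le1/4$,
$$\Psi_k(c\varepsilon)\le\Gamma_k(\varepsilon)\le1+7\,\Psi_k(3\varepsilon).$$
The lower bound is achieved with binary variables and three observed tables.

**Corollary 5.** Let $k\to\infty$, let $\varepsilon=\varepsilon_k\in(0,1/4]$, and put $L=\log(1/\varepsilon)$.

1. $\Gamma_k(\varepsilon)$ is bounded if and only if $\varepsilon=O((3/4)^{k/2})$. It tends to 1 if $\varepsilon=o((3/4)^{k/2})$.
2. If $L/k\to a\in(0,\infty)$, then $\Gamma_k(\varepsilon)^{1/k}\to\max_{m\ge0}e^{-2am}W_m$.
3. If $L\to\infty$ and $L=o(k)$, then $\Gamma_k(\varepsilon)^{1/k}\sim k/(2e^2L)$.
4. If $\varepsilon$ is fixed, then $\log\Gamma_k(\varepsilon)=\log k!+O(k)$.

### 4.1 Upper Bound

With equal variances, an error in one interaction does not affect the others. With unequal variances, the down pass transfers part of it to higher interactions, where it can be transferred again. For $g\in L^2$ and $p\ge0$, these transfers are described by the operators
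$$K_p(g)\,x=\sum_{T\subseteq\mathcal A}P_T\big[(E_Tg)^p\,E_Tx\big].$$
The operator $K_0(g)$ is the identity. If $g,x\in L^2_S$, only the sets $T\subseteq S$ contribute.

Bounding each transfer separately loses too much. We instead use a sequence of norms that records how many transfers have already occurred. Fix $m\ge1$, and put $M=m+1$ and $q=M/(M+1)$. For $1\le i\le M$, define
$$\|x\|_i^2=\sum_T\alpha_i^{k-|T|}\beta_i^{|T|}\|P_Tx\|^2,\qquad\alpha_i=q^{-i}\,\frac{M+1-i}M,\qquad\beta_i=\frac{q^{-i}}i.$$

**Lemma 6 (Transfer Inequality).** If $|g|\le1$ pointwise, $i,p\ge1$ and $i+p\le M$, then $\|K_p(g)x\|_{i+p}\le\|x\|_i$ for all $x\in L^2$.

The first and last norms are multiples of the usual one, since $\alpha_1=\beta_1$ and $\alpha_M=\beta_M$. Their ratio gives the constant in the theorem: $\alpha_1/\alpha_M=W_m$.

**Proposition 7.** Under (A1), (A2) and (A3$_\varepsilon$) with $\varepsilon<1/2$, the inflation of SEA BLUE is at most
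$$1+\frac{1+\varepsilon}{1-\varepsilon}\Big(\sum_{m\ge1}(2\varepsilon)^mW_m^{k/2}\Big)^2.$$
If all the functions $s_S$ depend only on the variables in one set $J$, then $k$ may be replaced by $|J|$.

For example, with five variables and $\varepsilon=0.05$, every variance is within 7% of optimal, whatever the numbers of levels. If the variances in each table differ only by county, one may take $|J|=1$.

### 4.2 Lower Bound

The extremal variance patterns are sine waves in the sum of the variables.

**Lemma 8.** Let $1\le m\le d$. On $d$ binary variables, put $h(v)=\sin(\theta\sum_iv_i)$ with $\theta=\arctan\big((m+1)^{-1/2}\big)$. Then
$$\|K_1(h)^m\|\ge33^{-m}W_m^{d/2}.$$

Our design gives two tables the opposite variance patterns $1\mp\eta h$, and gives a third table constant variance. The operator $K_1(h)^m$ is one of many terms in the resulting error, so we must rule out cancellation. To do so, we multiply the precisions of the first two tables by $1\pm b$. This makes $K_1(h)^m$ the leading coefficient of a polynomial in $b$, and a polynomial with a large coefficient cannot be small on a whole interval.

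### 4.3 Mean Squared Error of the Cells

Theorem 4 allows arbitrary linear combinations of counts. Factorial growth also occurs for the cell estimates themselves, in the setting where all tables are observed.

**Theorem 9.** Let $k\ge3$, $d=k-2$ and $0<\varepsilon\le1/2$. There is a design on $k$ binary variables, satisfying (A1) and (A2), with all $2^k$ tables observed and every noise variance in $[1-\varepsilon,1+\varepsilon]$, for which the following holds. The MSE of SEA BLUE, averaged over the cells of the full table, is at least
$$\tfrac1{81}\big(10^{-6}\varepsilon^4d\big)^d.$$

This design has $n=3^k$ noisy counts, so for fixed $\varepsilon$ the MSE is $n^{\Omega(\log\log n)}$. The unprocessed counts have MSE at most $1+\varepsilon$.

## 5. The Orthogonal Down Pass

Awan et al. also give a fast formula for the down pass, which uses orthogonal projections and is exact under (A3). Applying it after the collection step with unequal variances gives the estimator $\sum_{T\in\mathcal D}P_T\acute y_T$. Let $\Gamma_k^\perp(\varepsilon)$ be its worst-case inflation over the designs of Definition 1.

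**Proposition 10.** For $k\ge2$ and $0<\varepsilon\le1/2$,
$$\frac{\varepsilon^2}{16}\binom k{\lfloor k/2\rfloor}\le\Gamma_k^\perp(\varepsilon)\le1+3\varepsilon^22^k.$$

This variant can fail at moderate sizes. With $k=16$ and variance ratio 3 within tables, its inflation can exceed 200. Neither down pass dominates the other in the worst case. The weighted pass tolerates $\varepsilon=(3/4)^{k/2}$, where $\Gamma^\perp_k$ grows exponentially. For fixed $\varepsilon$ and large $k$, the weighted pass is far worse.

## 6. Discussion and Future Work

The optimality theorem for SEA BLUE extends to approximately equal variances, but a guarantee that is uniform in $k$ requires the tolerance to shrink like $(3/4)^{k/2}$. When variances are roughly equal and depend on many variables, the flat estimator is the safe choice. It runs the equal-variance algorithm unchanged, and Example 3 shows that its guarantee is optimal among linear unbiased methods that estimate the grand total from table totals.

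We have not optimized the constants in the lower bounds, and the constant $c$ in Theorem 4 is very small. The smallest $k$ at which the weighted pass has a large loss remains open. So does the exact exponential factor for the MSE of the cells. Finally, our variance patterns are highly structured. An average-case analysis for independently drawn variances would complement these results and might explain the simulations of Awan et al.

## Appendix A. Proofs and Technical Details

### A.1 Preliminaries

**Polynomials.** Let $Q(x)=\sum_la_lx^l$ have degree at most $D$ and coefficients in a real normed space. For every $\beta>0$ and every $l$,
$$\max_{-\beta\le x\le\beta}\|Q(x)\|\ge3^{-D}\beta^l\|a_l\|.\tag{2}$$
To see this, rescale to $\beta=1$ and apply a norming functional for $a_l$. Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4) states that a scalar polynomial of degree at most $D$, bounded by 1 on $[-1,1]$, is bounded by $\rho^D$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. For $\rho=3$ this ellipse contains the unit disc, so Cauchy's estimate gives (2).

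**The constants $W_m$.** Clearly $1\le W_m\le m+1$. For real $x\ge0$,
$$\frac{d}{dx}\log W_x=\frac2{x+2}-\log\Big(1+\frac1{x+1}\Big)\in\Big[\frac{0.6}{x+2},\frac1{x+2}\Big],\tag{3}$$
because $(x+2)\log(1+1/(x+1))$ decreases from $2\log2$ to 1. The second derivative is $-x/((x+1)(x+2)^2)$, so $\log W_x$ is concave.

**Whitening.** Write $s_S=(1-g_S)/w_S$, where $w_S=1/c_S$ and $|g_S|\le\varepsilon$. The operator $\Lambda=\sum_Sw_SE_S$ acts on $H_T$ as the scalar $\lambda_T=\sum_{S\supseteq T}w_S$, so it is invertible on $\mathcal H$. Let $\mathcal L=\bigoplus_SL^2_S$ be the external direct sum, and define
$$U:\mathcal H\to\mathcal L,\qquad Ux=\big(\sqrt{w_S}\,E_S\Lambda^{-1/2}x\big)_S.$$
Then $U^*U=I$, and $\Pi=UU^*$ is an orthogonal projection. The vector $\zeta=(\sqrt{w_S}\,\xi_S)_S$ has covariance $I-G$, where $G$ multiplies component $S$ by $g_S$.

For an operator $K$ on $\mathcal L$, put $B(K)=(U^*KU)^{-1}U^*K$ whenever the inverse exists. Generalized least squares gives
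$$\Lambda^{1/2}(y^\circ-y)=B\big((I-G)^{-1}\big)\zeta .$$
This vector has covariance
$$C^\circ=\big(U^*(I-G)^{-1}U\big)^{-1}\succeq(1-\varepsilon)I.$$

For SEA BLUE, expand $1/E_Ts_S=w_S\sum_{p\ge0}(E_Tg_S)^p$ in (1) and sum over $T$. With $K_p=\bigoplus_SK_p(g_S)$ and $K=\sum_{p\ge0}K_p$, the result is
$$U^*K\big(\zeta-U\Lambda^{1/2}(\hat y-y)\big)=0 .$$
Hence $\Lambda^{1/2}(\hat y-y)=B(K)\zeta$ when $U^*KU$ is invertible. The flat estimator corresponds to $K=I$.

We also use the *Gauss–Markov identity*: any linear unbiased estimator $X$ of $\langle\varphi,y\rangle$ satisfies
$$\operatorname{Var}X=\operatorname{Var}\langle\varphi,y^\circ\rangle+\operatorname{Var}\big(X-\langle\varphi,y^\circ\rangle\big).$$

### A.2 Proof of Proposition 2

Put $X=U^*GU$. The whitened flat error $U^*\zeta$ has covariance $I-X$. For $|g|\le\varepsilon$ we have $(1-g)^{-1}\le(1+g)/(1-\varepsilon^2)$. Therefore
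$$(C^\circ)^{-1}\preceq\frac{I+X}{1-\varepsilon^2}\preceq\frac{(I-X)^{-1}}{1-\varepsilon^2}.$$
Inverting gives $I-X\preceq C^\circ/(1-\varepsilon^2)$. ∎

### A.3 Proof of Lemma 6

**Step 1: Factorization.** Consider one variable with level set $\Omega$, and let $E$ denote the mean over $\Omega$. On the space $\mathbb R\oplus L^2(\Omega)$, with elements $(o,u)$, define
$$\iota x=(Ex,x),\qquad\pi_\ell(o,u)=\big(o/|\Omega|,\ \mathbf 1_{\{\ell\}}u\big)\quad(\ell\in\Omega),\qquad\omega(o,u)=o+u-Eu.$$
The tensor product of these spaces over all variables is the external direct sum $\bigoplus_TL^2_T$. On it:

- $\iota^{\otimes}$ sends $x$ to $(E_Tx)_T$;
- $\pi(g)=\sum_vg(v)\bigotimes_{A\in\mathcal A}\pi_{v_A}$ multiplies component $T$ by $E_Tg$;
- $\omega^\otimes$ sends $(u_T)_T$ to $\sum_TP_Tu_T$.

Thus $K_p(g)=\omega^\otimes\pi(g)^p\iota^\otimes$. We construct Hilbert norms in which every factor is a contraction.

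Put $j=M+1-i-p\ge1$. The norms $\|\cdot\|_i$ and $\|\cdot\|_{i+p}$ are tensor products of one-variable norms. After multiplication by the common factor $q^{i+p}$, the squares of these one-variable norms are
$$N_{\rm in}(x)=q^p\Big[\frac{p+j}M(Ex)^2+\frac{\|x-Ex\|^2}i\Big],\qquad N_{\rm out}(x)=\frac jM(Ex)^2+\frac{\|x-Ex\|^2}{i+p}.$$

**Step 2: Intermediate norms.** Put
$$\mu=\frac{q^{-p}-1}p,\qquad\nu=\frac{p-1}2,\qquad D=i+j+\nu=M-\nu .$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$\log q^{-p}=2p\operatorname{artanh}\frac1{2M+1}\le2\operatorname{artanh}\frac p{2M+1}=\log\Big(1+\frac pD\Big).$$
Hence $0<\mu\le1/D$, and $\gamma=\sqrt{j(1-i\mu)/M}$ lies in $(0,1)$. For $0\le r\le p$, define
$$N_r(o,u)=\frac jM\,o^2+\frac{\|u-\gamma o\|^2}{\tau_r},\qquad\tau_r=i(1+p\mu)+r(1-i\mu).$$
Note that $\tau_0=iq^{-p}$ and $\tau_p=i+p$.

**Step 3: The maps $\omega$ and $\iota$.** Since $\|u-Eu\|\le\|u-\gamma o\|$, the map $\omega$ is a contraction from $N_p$ to $N_{\rm out}$.

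Next, $\|x-\gamma Ex\|^2=\|x-Ex\|^2+(1-\gamma)^2(Ex)^2$. So $\iota$ is a contraction from $N_{\rm in}$ to $N_0$ provided that
$$\frac jM+\frac{(1-\gamma)^2}{\tau_0}\le q^p\,\frac{p+j}M .$$
This condition is $(1-\gamma)^2\le ip(1-j\mu)/M$, or equivalently
$$\sqrt{j(1-i\mu)}+\sqrt{ip(1-j\mu)}\ge\sqrt M.$$
Let $\psi(x)=\sqrt{x(x+\nu)}$. It is subadditive, because $\psi(x)/x$ is nonincreasing. Using $\mu\le1/D$ and $ip\ge i+2\nu$, the left side is at least
$$\frac{\psi(j)+\psi(i+\nu)}{\sqrt D}\ge\frac{\psi(D)}{\sqrt D}=\sqrt M .$$
Tensor products of Hilbert space contractions are contractions, so $\iota^\otimes$ and $\omega^\otimes$ are contractions.

**Step 4: The map $\pi(g)$.** Fix $0\le r<p$, and let $(G_\ell)_{\ell\in\Omega}$ be contractions from a Hilbert space $\mathcal K$ to a Hilbert space $\mathcal K'$. We claim that $\sum_\ell\pi_\ell\otimes G_\ell$ is a contraction from $N_r\otimes\mathcal K$ to $N_{r+1}\otimes\mathcal K'$.

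This map sends $(o,u)$ to $(o',u')$, where $o'=\bar Go$, $u'_\ell=G_\ell u_\ell$, and $\bar G$ is the mean of the $G_\ell$. We have
$$u'_\ell-\gamma o'=G_\ell(u_\ell-\gamma o)+\gamma(G_\ell-\bar G)o,\qquad\sigma^2:=E\|(G_\ell-\bar G)o\|^2\le\|o\|^2-\|o'\|^2.$$
Since $\tau_{r+1}=\tau_r+\gamma^2M/j$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{\|u'-\gamma o'\|^2}{\tau_{r+1}}\le\frac{(\|u-\gamma o\|+\gamma\sigma)^2}{\tau_r+\gamma^2M/j}\le\frac{\|u-\gamma o\|^2}{\tau_r}+\frac jM\sigma^2.$$
Adding $(j/M)\|o'\|^2$ to both sides proves the claim.

Finally, $\pi(g)=\sum_\ell\pi_\ell\otimes\pi(g(\ell,\cdot))$. With no variables, $\pi(g)$ is a scalar of absolute value at most 1. Induction on the number of variables now shows that $\pi(g)$ is a contraction from $N_r^\otimes$ to $N_{r+1}^\otimes$. Composing all the factors proves the lemma. ∎

### A.4 Proof of Proposition 7

Extend $\|\cdot\|_i$ to $\mathcal L$ by summing squares over $S$. The space $\mathcal L$ is the orthogonal sum of the spaces $\mathcal L_T=\bigoplus_{S\supseteq T}H_T$. Since $U$ maps $H_T$ into $\mathcal L_T$, the projection $\Pi$ preserves each $\mathcal L_T$. On each of these spaces, $\|\cdot\|_i$ is a multiple of the usual norm. Hence $\Pi$ is a contraction for every $\|\cdot\|_i$.

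Let $p_1+\dots+p_r=m$ with all $p_a\ge1$. Applying Lemma 6 successively, from $\|\cdot\|_1$ to $\|\cdot\|_{m+1}$, gives
$$\|K_{p_1}\Pi K_{p_2}\cdots\Pi K_{p_r}\|\le\varepsilon^mW_m^{k/2}.\tag{4}$$
The same bound holds without the projections.

There are $2^{m-1}$ such compositions of $m$. As $\varepsilon<1/2$ and $W_m\le m+1$, the Neumann series for the inverse of $U^*KU=I+U^*(K-I)U$ converges absolutely. The identity $B(K)=U^*+(U^*KU)^{-1}U^*(K-I)(I-\Pi)$ then yields
$$B(K)=U^*+\sum_{m\ge1}\ \sum_{p_1+\dots+p_r=m}(-1)^{r-1}U^*K_{p_1}\Pi K_{p_2}\cdots\Pi K_{p_r}(I-\Pi).$$
Put $\Delta=\sum_{m\ge1}(2\varepsilon)^mW_m^{k/2}$. By (4), $\|B(K)-U^*\|\le\Delta/2$. The BLUE has the same expansion with $G^p$ in place of $K_p$, so it obeys the same bound.

The difference of the two whitened errors therefore has covariance at most $(1+\varepsilon)\Delta^2I$. The Gauss–Markov identity and $C^\circ\succeq(1-\varepsilon)I$ give the stated bound.

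If every $g_S$ depends only on $J$, then $K_p(g_S)$ is the corresponding operator on the variables in $J$, tensored with the identity. Apply the same argument with the weights $\alpha_i^{|J\setminus T|}\beta_i^{|J\cap T|}$. ∎

### A.5 Proof of Lemma 8

For binary variables, $K_1(h)$ is subset convolution by the coefficients of $h$:
$$(K_1(h)x)[T]=\sum_{R\subseteq T}h[T\setminus R]\,x[R].$$
Put $\tau=\tan\theta$. Since $h=\operatorname{Im}\prod_i(\cos\theta+\mathrm i\,v_i\sin\theta)$, we have $h[R]=(\cos\theta)^d\tau^{|R|}\operatorname{Im}(\mathrm i^{|R|})$. Conjugation by the unitary matrix $\operatorname{diag}(\mathrm i^{|T|})$ shows that $\|K_1(h)^m\|=\|A^m\|$, where $A$ is subset convolution by $|h[\cdot]|$.

Let $\rho_a(R)=a^{|R|}$. The subset convolution of $\rho_a$ and $\rho_b$ is $\rho_{a+b}$, and their inner product is $(1+ab)^d$. Moreover, $|h[\cdot]|=(\cos\theta)^d(\rho_\tau-\rho_{-\tau})/2$.

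Apply $A^m$ to the unit vector $(\cos\theta)^d\rho_\tau$, and take the inner product with the unit vector $(m+2)^{-d/2}\rho_{(m+1)\tau}$. Since $\cos^2\theta=(m+1)/(m+2)$, we obtain
$$\|A^m\|\ge\frac{W_m^{d/2}}{(m+2)^d}\,2^{-m}\sum_{l=0}^m(-1)^l\binom ml(m+2-2l)^d=\frac{W_m^{d/2}}{(m+2)^d}\,\frac{d!}{(d-m)!}\,\mathbb E(2+X)^{d-m}.$$
Here $X=X_1+\dots+X_m$ is a sum of independent uniform variables on $[-1,1]$, and the equality is the integral formula for an $m$th finite difference.

Let $n\le d-m$ be even. When all the $X_r$ are positive, the AM–GM inequality gives
$$2+X\ge(m+2)\frac Xm\ge(m+2)\prod_rX_r^{1/m}.$$
Integrating over this event shows that
$$\mathbb E(2+X)^n\ge(m+2)^n\Big(\frac m{2(n+m)}\Big)^m\ge(m+2)^n\Big(\frac m{2d}\Big)^m.$$
The odd moments of $X$ vanish, so the binomial theorem gives $\mathbb E(2+X)^{n+1}\ge2\,\mathbb E(2+X)^n$. Also $2/(m+2)\ge2^{-m}$. Whatever the parity of $d-m$, it follows that
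$$\mathbb E(2+X)^{d-m}\ge(m+2)^{d-m}\Big(\frac m{4d}\Big)^m .$$
Finally, $d!/(d-m)!\ge(d/e)^m$ and $m/(m+2)\ge1/3$. Hence $\|A^m\|\ge(12e)^{-m}W_m^{d/2}$, and $12e<33$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** We have $\Delta\le\sum_{m\ge1}(2/3)^m\,\Psi_k(3\varepsilon)^{1/2}=2\,\Psi_k(3\varepsilon)^{1/2}$. Since $(1+\varepsilon)/(1-\varepsilon)\le5/3$, Proposition 7 gives the result.

**The design.** Put $\delta=3^{-60}/1600$ and $\varepsilon_0=\delta^3/64$, and assume first that $\varepsilon\le\varepsilon_0$. Let $d=k-2$ and $t=\delta\varepsilon$. Choose $m\ge1$ to maximize $t^mW_m^{d/2}$. Then $m\le d$, because (3) gives $t(W_l/W_{l-1})^{d/2}\le te^{1/2}<1$ for $l>d$. Let $h$ be the function of Lemma 8.

Take binary variables $[d]=\{1,\dots,d\}$ and two more, $A_+$ and $A_-$. Observe $S_0=[d]$ and $S_\pm=[d]\cup\{A_\pm\}$, with
$$s_{S_0}=2,\qquad s_{S_\pm}=\frac{4(1\mp\eta h)}{1\pm b},\qquad|\eta|\le\varepsilon,\quad|b|\le\tfrac12.$$
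Every such design satisfies (A3$_\varepsilon$).

Give the algorithm the input $z_{S_0}=x$ and $z_{S_\pm}=0$. Summing (1) over $T\subseteq[d]$ shows that $E_{[d]}\hat y=\frac12Fx$, where
$$F=\Big(I+\frac b2\sum_{p\text{ odd}}\eta^pK_p(h)+\frac12\sum_{p\ge2\text{ even}}\eta^pK_p(h)\Big)^{-1}$$
acts on $L^2_{[d]}$. For $\varphi\in L^2_{[d]}$, the noise in $S_0$ alone therefore contributes $\|F^*\varphi\|^2/2$ to $\operatorname{Var}\langle\varphi,\hat y\rangle$. The BLUE has variance at most $\operatorname{Var}\langle\varphi,z_{S_0}\rangle=2\|\varphi\|^2$. So the inflation is at least $\|F\|^2/4$.

**Choice of $b$.** Expand $F=\sum_{l\ge0}\eta^lF_l(b)$. For $l\ge1$,
$$F_l(b)=\sum_{p_1+\dots+p_r=l}\big(-\tfrac12\big)^r\,b^{\#\{a\,:\,p_a\text{ odd}\}}\,K_{p_1}(h)\cdots K_{p_r}(h).$$
Lemma 6 gives $\|F_l(b)\|\le2^lW_l^{d/2}$, as in (4). This also justifies the expansion.

The polynomial $F_m(b)$ has degree at most $m$, and its coefficient of $b^m$ is $(-1/2)^mK_1(h)^m$. By (2) and Lemma 8, we can fix $|b|\le1/2$ with
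$$\|F_m(b)\|\ge400^{-m}W_m^{d/2}.$$

**Choice of $\eta$.** Apply (2) to $Q(\eta)=\sum_{l\le60m}\eta^lF_l(b)$. It gives $|\eta|\le\varepsilon$ with
$$\|Q(\eta)\|\ge3^{-60m}400^{-m}\varepsilon^mW_m^{d/2}=(4t)^mW_m^{d/2}.$$

It remains to bound the tail of the series. Maximality of $m$ gives $(W_{m+1}/W_m)^{d/2}\le1/t$. By (3),
$$\frac d2\le\frac{m+3}{0.6}\log\frac1t\le7m\log\frac1t .$$
Equation (3) also gives $W_l/W_m\le l/m$ for $l\ge m$. Since $7\log x\le x/2$ for $x\ge60$, we get $(W_l/W_m)^{d/2}\le t^{-l/2}$ for $l>60m$.

The condition $\varepsilon\le\varepsilon_0$ implies $2\sqrt{\varepsilon/\delta}\le\varepsilon^{1/3}\le1/2$. Therefore
$$\|F-Q(\eta)\|\le W_m^{d/2}\sum_{l>60m}\big(2\sqrt{\varepsilon/\delta}\big)^l\le\varepsilon^{20m}W_m^{d/2}\le t^mW_m^{d/2}.$$
Thus $\|F\|\ge2t^mW_m^{d/2}$, and the inflation is at least $\Psi_d(t)$. Because $W_l^2\le4^l$ for all $l$, we have $\Psi_d(t)\ge\Psi_k(t/2)$.

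For $\varepsilon>\varepsilon_0$, use the design constructed for $\varepsilon_0$. The theorem then holds with $c=\delta\varepsilon_0/2$. ∎

### A.7 Proof of Corollary 5

Concavity of $\log W_m$ gives $W_m\le\frac43(\frac{81}{64})^{m-1}$ for $m\ge1$. Hence $\Psi_k(t)\ge t^2(4/3)^k$, with equality when $t^2(81/64)^k\le1$. Since $81/64<4/3$, part 1 follows from Theorem 4.

Let $\vartheta(a)=\max_{m\ge0}e^{-2am}W_m$. As $\Gamma_k\ge1$, Theorem 4 gives
$$\vartheta\Big(\frac{L+\log(1/c)}k\Big)\le\Gamma_k(\varepsilon)^{1/k}\le8^{1/k}\,\vartheta\Big(\frac{L-\log3}k\Big).$$
The function $\vartheta$ is continuous on $(0,\infty)$. Since $W_m\sim m/e$, we have $\vartheta(a)\sim1/(2e^2a)$ as $a\to0$. Parts 2–4 follow. ∎

### A.8 Proof of Theorem 9

**The design.** Use the binary variables $[d]\cup\{A_+,A_-\}$. Let $h=\operatorname{sign}(v_1+\dots+v_d)$, with $\operatorname{sign}0=0$, and write $h_T=E_Th$. Each $h_T$ is odd and nondecreasing in every variable. For $i\in T\subseteq[d]$,
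$$h_T[\{i\}]=\frac1d\,\mathbb E|v_1+\dots+v_d|\ge(3d)^{-1/2}.$$
The inequality follows from Hölder's inequality, since the sum has second moment $d$ and fourth moment at most $3d^2$.

Put $\eta=\varepsilon/3$ and let $|b|\le\eta$. If $S\cap\{A_+,A_-\}=\{A_\pm\}$, give table $S$ the variances $(1\mp\eta h_S)/(1\pm b)$. Give all other tables variance 1. All these variances lie between $(1-\eta)/(1+\eta)$ and $(1+\eta)/(1-\eta)$, and hence in $[1-\varepsilon,1+\varepsilon]$.

For $T\subseteq[d]$, summing over $S\supseteq T$ gives $f_T=2^{-|T|}(3/2)^{d-|T|}(f^0_T+bf^1_T)$, where
$$f_T^0=\frac54+\frac1{1-\eta^2h_T^2},\qquad f_T^1=\frac{\eta h_T}{1-\eta^2h_T^2}.$$
We have $0<f^0_T[\emptyset]\le7/3$, and $f^1_T[\emptyset]=0$ by oddness. The function $f^1_T-\eta h_T$ is nondecreasing in every variable, so $f^1_T[\{i\}]\ge\eta(3d)^{-1/2}$ for $i\in T$.

**Response to noise in the total.** Give the algorithm the input $z_\emptyset=1$ and $z_S=0$ for $S\ne\emptyset$, and write $u_T=\hat y[T]$. Then $u_\emptyset=1/f_\emptyset=(2/3)^k$. For $\emptyset\ne T\subseteq[d]$, equation (1) reads
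$$f^0_T[\emptyset]\,u_T=-\sum_{R\subsetneq T}\big(f^0_T[T\setminus R]+b\,f^1_T[T\setminus R]\big)u_R.$$
By induction, $u_T$ is a polynomial in $b$ of degree at most $|T|$. Its coefficient $a_T$ of $b^{|T|}$ satisfies
$$a_T=-\frac1{f^0_T[\emptyset]}\sum_{i\in T}f_T^1[\{i\}]\,a_{T\setminus\{i\}}.$$
Thus $a_T$ has sign $(-1)^{|T|}$, and no terms cancel. It follows that
$$|a_{[d]}|\ge\Big(\frac23\Big)^kd!\,\Big(\frac{3\eta}{7\sqrt{3d}}\Big)^d.$$
By (2) and $d!\ge(d/e)^d$, some $|b|\le\eta$ satisfies
$$|u_{[d]}|\ge\Big(\frac\eta3\Big)^d|a_{[d]}|\ge\Big(\frac23\Big)^k\Big(\frac{\varepsilon^2\sqrt d}{300}\Big)^d.$$

The cell estimates are $2^{-k}\hat y(v)$. The noise in the total has variance 1 and is uncorrelated with all other noise. By Parseval's identity, it alone contributes at least $4^{-k}u_{[d]}^2$ to the average MSE. Finally,
$$4^{-k}u_{[d]}^2\ge\frac1{81}\Big(\frac{\varepsilon^4d}{810000}\Big)^d,$$
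which implies the stated bound. ∎

### A.9 Proof of Proposition 10

**Upper bound.** Let $\varphi\in H_T$. Then
$$\operatorname{Var}\langle\varphi,\acute y_T\rangle=\langle\varphi,\varphi/f_T\rangle\le(1+\varepsilon)\|\varphi\|^2/\lambda_T .$$
The flat estimate of $\langle\varphi,y\rangle$ is $\langle\varphi,\sum_{S\supseteq T}(w_S/\lambda_T)E_Tz_S\rangle$. Its variance is at least that of $\langle\varphi,\acute y_T\rangle$, because the cells are uncorrelated and inverse-variance weights are optimal in each cell. Proposition 2 and the Gauss–Markov identity now give
$$\operatorname{Var}\langle\varphi,\acute y_T-y^\circ\rangle\le\varepsilon^2\operatorname{Var}\langle\varphi,\acute y_T\rangle\le\varepsilon^2(1+\varepsilon)\|\varphi\|^2/\lambda_T.$$
For general $\varphi\in\mathcal H$, apply the Cauchy–Schwarz inequality over the at most $2^k$ sets $T$:
$$\operatorname{Var}\Big\langle\varphi,\sum_TP_T\acute y_T-y^\circ\Big\rangle\le2^k\varepsilon^2(1+\varepsilon)\sum_T\frac{\|P_T\varphi\|^2}{\lambda_T}\le2^k\varepsilon^2\,\frac{1+\varepsilon}{1-\varepsilon}\operatorname{Var}\langle\varphi,y^\circ\rangle.$$
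The last step uses $C^\circ\succeq(1-\varepsilon)I$. The Gauss–Markov identity completes the bound.

**Lower bound.** Take binary variables. Observe the full table with $s_{\mathcal A}=1$. Also observe each of the $N=\binom k{\lfloor k/2\rfloor}$ tables $T$ of size $\lfloor k/2\rfloor$, with
$$s_T=\frac1{1+\varepsilon\chi_T}=\frac{1-\varepsilon\chi_T}{1-\varepsilon^2}.$$
Let $\varphi$ be the sum of these $\chi_T$.

On the input $z_{\mathcal A}\equiv1$, with all other tables zero, each such $T$ has $\acute y_T=(2-\varepsilon\chi_T)/(4-\varepsilon^2)$. So the estimate of $\langle\varphi,y\rangle$ equals $-\varepsilon N/(4-\varepsilon^2)$. This input has norm 1 and $\xi_{\mathcal A}$ has identity covariance, so the estimate has variance at least $\varepsilon^2N^2/16$. The BLUE has variance at most $\operatorname{Var}\langle\varphi,z_{\mathcal A}\rangle=N$. ∎

## References

- J. Awan, A. Edwards, P. Bartholomew and A. Sillers (2024). Best linear unbiased estimate from privatized contingency tables. arXiv:2409.04387.
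- R. Cumings-Menon (2024). Full-information estimation for hierarchical data. arXiv preprint.
- J. Daalmans (2018). Divide-and-conquer solutions for estimating large consistent table sets. *Statistical Journal of the IAOS* 34.
- R. DeVore and G. Lorentz (1993). *Constructive Approximation*. Springer.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon (2026). Denoising the US Census: succinct block hierarchical regression. *Science*; arXiv:2603.10099.
- M. Hay, V. Rastogi, G. Miklau and D. Suciu (2010). Boosting the accuracy of differentially private histograms through consistency. *PVLDB* 3.
- J. Honaker (2015). Efficient use of differentially private binary trees. *Theory and Practice of Differential Privacy*.
- M. Houbiers, P. Knottnerus, A. Kroese, R. Renssen and V. Snijders (2003). Estimating consistent table sets: position paper on repeated weighting. Statistics Netherlands, Discussion Paper 03005.
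- P. Ivanisvili (2017). Convolution estimates and the number of disjoint partitions. arXiv:1705.08529.
- D. Kane and T. Tao (2017). A bound on partitioning clusters. arXiv:1702.00912.
- P. Knottnerus and C. van Duin (2006). Variances in repeated weighting with an application to the Dutch Labour Force Survey. *Journal of Official Statistics* 22.
- A. Marshall and I. Olkin (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* 40.
- C. McCartan, T. Simko and K. Imai (2023). Making differential privacy work for census data users. *Harvard Data Science Review* 5.
- G. Watson (1955). Serial correlation in regression analysis I. *Biometrika* 42.
- T.-C. Wei and P. Goldbart (2003). Geometric measure of entanglement and applications to bipartite and multipartite quantum states. *Physical Review A* 68.
- Y. Xiao, G. He, D. Zhang and D. Kifer (2023). An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*.
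- H. Zhu, L. Chen and M. Hayashi (2010). Additivity and non-additivity of multipartite entanglement measures. *New Journal of Physics* 12.
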